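# Logarithmic depth suffices for short-sighted planning in randomly wired stochastic shortest path problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A short-sighted planner solves the part of a Stochastic Shortest Path Problem (SSP) that lies within a given depth of its current state, and estimates the rest with a heuristic. In the worst case, the depth must be proportional to the horizon. In this article, we study SSPs whose costs, probabilities, goals and dead ends are chosen by an adversary, and in which only the target state of each outcome is drawn uniformly at random. We assume that the numbers of actions and outcomes are bounded, that the probability of each random outcome is bounded away from 1, and that costs are at least 1. If the agent may give up at cost $D$, then depth $O(\log(D/\epsilon))$, with one calibrated number as the heuristic, is $(1+\epsilon)$-optimal with probability $1-\epsilon$. For discounted problems with costs at most $D$, the same depth and the zero heuristic suffice for every discount factor. Both results hold once the number of states exceeds a polynomial in $D/\epsilon$. They follow from a correlation decay theorem for random trees: look-ahead turns bounded i.i.d. heuristic errors into a constant offset, at an exponential rate that does not depend on the distribution of the costs. We also show that (i) logarithmic depth is necessary; and (ii) executing each policy all the way to the artificial goals can require depth $\Omega(1/\epsilon)$.

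*Keywords:* Probabilistic planning; Stochastic Shortest Path Problems; Average-case analysis; Correlation decay

## 1. Introduction

Stochastic Shortest Path Problems (SSPs) [5] model an agent that must reach a goal at minimum expected cost using actions with uncertain outcomes. Their state spaces are usually too large to enumerate, so planners solve small subproblems instead. In this article, we ask how deep these subproblems have to be.

Trevizan and Veloso [17] introduced depth-based short-sighted SSPs, which keep the states within $t$ actions of the current state and turn the frontier into artificial goals. Their planner, SSiPP, performed well on several benchmarks with depths between 2 and 10. Its optimality guarantees, however, require either repeated runs or a depth large enough to give a closed policy. No worst-case theorem can justify a small depth with an uninformed heuristic, because two long corridors may differ only at their ends. The depth must then be proportional to the horizon, and the subproblem can be exponentially large in it.

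We show that this obstacle disappears when the transition graph is random. In a *randomly wired SSP*, the costs, probabilities, goals and dead ends are fixed first. Each outcome of each action is then connected to a uniformly random state. We assume that the numbers of actions and outcomes are bounded, that no random outcome has probability above a constant $q<1$, and that costs are at least 1. Let $D$ be the cost of giving up or, for discounted problems, a bound on the action costs.

Our main result (Theorem 7) is that depth $O(\log(D/\epsilon))$ gives expected cost within a factor $1+\epsilon$ of optimal, with probability $1-\epsilon$ over the wiring. The guarantee applies to the first run, the planner stores no values, and its heuristic is a single number. The subproblems have $\mathrm{poly}(D/\epsilon)$ states. In the discounted case, their size does not depend on the discount factor. The theorem requires the SSP to have at least $\mathrm{poly}(D/\epsilon)$ states; a smaller SSP can be solved whole within a size bound of the same form.

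The main step concerns random trees (Theorem 4). Averaging over outcomes damps heuristic errors, whereas choosing among actions can amplify them. With enough actions, some policies carry errors from any depth to the root undamped. We prove that optimal policies cannot do so, whatever the distribution of the costs.

Lastly, we give two lower bounds. The logarithmic dependence on $D$ and on $1/\epsilon$ is necessary. It also matters that the planner replans well before it reaches the frontier: following each policy to an artificial goal, as SSiPP does, can lose a fraction $\Omega(1/t)$ of the optimal cost.

Section 2 gives the notation and related work. Section 3 defines the model and proves the result on trees. Section 4 presents the planner and its guarantees, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Background and related work

We first fix the notation (Section 2.1) and then describe the closest earlier results (Section 2.2).

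### 2.1. Stochastic shortest path problems

An SSP has a finite set of states, an initial state $s_0$, a set $\mathsf G$ of goals, transition probabilities $P(s'|s,a)$, and costs $C(s,a)\ge1$. The minimum expected cost of reaching a goal from $s$ is $V^*(s)$. We assume $s_0\notin\mathsf G$, so $V^*(s_0)\ge1$.

We use the Bellman operator $B$ and a second operator $M$. Both return 0 on goals, and elsewhere
$$
(BU)(s)=\min_a\Big[C(s,a)+\sum_{s'}P(s'|s,a)U(s')\Big],\qquad (Mf)(s)=\max_a\sum_{s'}P(s'|s,a)f(s').
$$
For $f\ge0$, $(M^if)(s)$ is the largest expected value of $f$ that a policy can obtain after $i$ actions from $s$, where a trajectory that ends earlier contributes 0. The operator $B$ is monotone, and by induction
$$
|B^iU-B^iU'|\le M^i|U-U'|. \tag{1}
$$

The *$(s,t)$-short-sighted SSP* with heuristic $H$ [17] contains the states that can be reached from $s$ with at most $t$ actions. Each nongoal state $s'$ at distance exactly $t$ is an *artificial goal*, and entering it costs an additional $H(s')$. We write $H_\theta$ for the heuristic that is 0 on goals and $\theta$ elsewhere. We also write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

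### 2.2. Related work

Sparse sampling [12] plans at a cost that is independent of the number of states but exponential in the horizon, and an exponential dependence is unavoidable in the worst case. Regret bounds for real-time dynamic programming with look-ahead [8] improve with the depth but grow with the number of states. Other work identifies properties of an instance that make shallow planning accurate [10,14]. Span bounds for value iteration [16, Section 6.6] remove the horizon when the transition distributions of all state–action pairs overlap, which fails for sparse random transitions.

Randomly generated Markov decision processes [3], known as Garnet problems, are a common benchmark. Our discounted model is essentially this one. When there is no choice of action, sparse random chains are known to mix in logarithmic time [6]. Such results do not apply to an optimal policy, whose actions depend on the wiring.

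Search in trees with random costs and deterministic actions was analyzed by Karp and Pearl [11] and by Aldous [1]. In that setting, keeping the best $N$ partial paths loses $\Theta(1/\log^2N)$ per step for costs such as uniform ones [4]. In our stochastic setting, the loss decreases as a power of the size of the subproblem. For minimax trees, deeper search can amplify evaluation errors [15].

Proving correlation decay on a tree and transferring it to a sparse graph is an established method [2,9]. For instance, Gamarnik, Goldberg and Weber [9] use it for static decision networks, under conditions on the distribution of the rewards. We are not aware of an earlier result of this kind for the Bellman equations with any fixed number of actions and arbitrary cost distributions. Our Lemma 3 follows the two-norm argument of Doeblin and Fortet [7], and our treatment of dead ends follows the finite-penalty model of [13].

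## 3. Randomly wired stochastic shortest path problems

Throughout, we fix integers $A\ge2$ and $b\ge1$ and a number $q\in(0,1)$. We set
$$
d=Ab,\qquad K=1+\frac{\ln A}{1-q},\qquad \gamma=\frac{\ln(1/q)}{\ln(A/q)},
$$
so that $1/K\le\gamma<1$. Constants in $O(\cdot)$ may depend on $A$, $b$ and $q$, and on nothing else.

**Definition 1** *(Randomly wired SSP).* The states are $1,\dots,n$ and a goal $s_{\mathsf G}$. Each state $s\le n$ has $d$ *slots*, arranged in $A$ groups of $b$, and a *rule*. The rule either declares $s$ a goal or lists between 1 and $A$ actions, each using its own group of slots. For each action it specifies

- a cost of at least 1; and
- a probability in $[0,q]$ for each slot, with sum at most 1. The remaining probability leads to $s_{\mathsf G}$.

The rules and $s_0$ are arbitrary. After they are fixed, every slot is connected to an independent, uniformly random state in $\{1,\dots,n\}$.

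Our planning results use one of the following assumptions, with $D\ge1$.

**Assumption 1** *(Finite penalty).* Every nongoal state has an action of cost $D$ that leads to $s_{\mathsf G}$ with probability 1. A dead end is a state with no other action.

**Assumption 2** *(Discounting).* The only goal is $s_{\mathsf G}$, all costs are at most $D$, and the slot probabilities of every action sum to the same $\beta\in(0,1)$.

Locally, a randomly wired SSP resembles a tree, so we study trees first.

**Definition 2** *(Random tree).* A random tree of depth $t$ is a complete $d$-ary tree, with one child per slot, whose inner nodes carry independent random rules. Rules on the same level have the same distribution, and different levels may have different distributions. Costs may be any real numbers, and a goal is represented by one action whose cost and slot probabilities are 0. The leaves carry i.i.d. labels, independent of the rules.

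A label may have several components, with any joint distribution. Given a real component $H$, we write $V^H=(B^tH)(\text{root})$, where $s_{\mathsf G}$ has value 0. Lemma 1 states that no policy can steer toward a rare set of leaves, even if it sees the entire tree.

**Lemma 1.** *Let the leaves of a random tree of depth $m$ carry labels $f\ge0$ with $\ell=\ln\mathbb E e^{f}\le1$, and let $Z=(M^mf)(\text{root})$. Then*
$$
\mathbb E e^{\lambda Z}\le e^{\lambda K\ell^\gamma}\qquad\text{for }0\le\lambda\le q^{-m}.
$$
*In particular, if $0\le f\le1$ and $\mathbb Ef\le u$, then for all $x\ge0$,*
$$
\mathbb EZ\le 2Ku^\gamma,\qquad \Pr[Z>2Ku^\gamma+x]\le\exp(-xq^{-m}). \tag{2}
$$

**Proof.** See Appendix A. □

Next, we follow a perturbation through the tree. Let the leaves carry pairs $(V,G)$. At an inner node, $V$ is computed by the Bellman equation, and the *selected action* is the first action that attains the minimum. The value of $G$ at that node is $\sum_w p(w)G(w)$, where $w$ ranges over the children of the selected action and $p(w)$ is the probability of the slot leading to $w$. We set $G(s_{\mathsf G})=0$. On each level, the pairs $(V,G)$ are i.i.d. and independent of the rules above that level.

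For a random variable $f\ge0$, let
$$
\|f\|=\inf\{\alpha>0:\ \mathbb Ee^{f/\alpha}\le e\}.
$$
Then $\mathbb Ef\le\|f\|\le\sup f$. Lemma 2 shows that the positive and negative parts of $G$ cannot both survive for many levels. Its proof uses the fact that improving one outcome of a selected action leaves that action selected.

**Lemma 2.** *For every $\kappa\in(0,1)$ there is $m_0=m_0(A,q,\kappa)$ with the following property. If a random tree has depth $m\ge m_0$, and its leaves satisfy $\|G_+\|\le\alpha_+$ and $\|G_-\|\le\alpha_-$ with $\alpha_\pm>0$, then its root satisfies*
$$
\mathbb EG_+\le\kappa\alpha_+\qquad\text{or}\qquad\mathbb EG_-\le\kappa\alpha_-.
$$

**Proof.** Multiplying $G$ by a nonzero constant does not change the selected actions. We may therefore assume that $1=\alpha_+\le\alpha_-$. Suppose that both conclusions fail.

Let $v_0,v_1,\dots,v_m$ be a trajectory from the root that follows the selected actions and stays at $s_{\mathsf G}$ if it gets there. Given the tree, $X_k=G(v_k)$ is a martingale. Probabilities below are over both the tree and the trajectory.

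*Both signs occur on every level.* By (2), if each node on level $k$ has a property of its pair $(V,G)$ with probability at most $u$, then
$$
\Pr[v_k\text{ is a node with that property}]\le2Ku^\gamma. \tag{3}
$$
At a leaf, $\Pr[G_\pm>x\alpha_\pm]\le e^{1-x}$. Therefore
$$
\mathbb E\big[((X_m)_\pm/\alpha_\pm)^2\big]\le\int_0^\infty 4Kx\,e^{\gamma(1-x)}\,dx\le K_2,\qquad\text{where }K_2=11K^3.
$$
By Jensen's inequality, for every $k\le m$ the variable $(X_k)_\pm/\alpha_\pm$ has mean greater than $\kappa$ and second moment at most $K_2$. By Cauchy–Schwarz, it exceeds $\kappa/2$ with probability at least $\zeta=\kappa^2/(4K_2)$. Since $\alpha_\pm\ge1$,
$$
\Pr[X_k>\kappa/2]\ge\zeta,\qquad\Pr[X_k<-\kappa/2]\ge\zeta. \tag{4}
$$

*On some level, the outcomes of an action nearly agree.* Let $Y(x)=(1+x)_+$. Given the tree and $v_{k-1}$, draw a second outcome $v_k'$ of the selected action, independently of $v_k$. If $v_{k-1}=s_{\mathsf G}$, let $v_k'=s_{\mathsf G}$. Define
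$$
S_k=\mathbb E\big[(Y(G(v_k))-Y(G(v_k')))^2\big].
$$
The process $Y(X_k)$ is a nonnegative submartingale, and $S_k/2$ is its expected conditional variance at step $k$. Hence $S_k/2\le\mathbb EY(X_k)^2-\mathbb EY(X_{k-1})^2$. Because $\mathbb EY(X_m)^2\le2+2K_2\le3K_2$, there is $k\in\{1,\dots,m\}$ with
$$
S_k\le 6K_2/m. \tag{5}
$$
We fix this $k$ and bound $S_k$ from below.

*Replacing one outcome.* Define $u\in(0,1)$ by $2Ku^\gamma=(1-q)\zeta/2$. Choose $x_0$ such that a node on level $k$ satisfies $\Pr[V<x_0]\le u\le\Pr[V\le x_0]$. Let $E^\pm$ be the event that

- $\pm X_k>\kappa/2$;
- $v_k'\ne v_k$; and
- either $v_k'=s_{\mathsf G}$ or $V(v_k')\ge x_0$.

The first condition implies that $v_k$ is a node. Given the tree and $v_k$, the second condition then holds with probability at least $1-q$. The third fails with probability at most $2Ku^\gamma$ by (3), since $v_k'$ is distributed as $v_k$. Thus (4) gives
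$$
\Pr[E^\pm]\ge(1-q)\zeta/2. \tag{6}
$$

Let $v\ne w$ be nodes on level $k$ with the same parent and the same group of slots. Let $\mu(v)$ be the probability, given the tree, that $v_k=v$. Replace the subtree of $w$ by an independent copy, whose root has the pair $(\tilde V,\tilde G)$. The new tree has the same distribution as the old one, and $G(v)$ and $p(w)$ are unchanged.

Suppose that $\tilde V\le V(w)$. At every ancestor of $w$, the value of the action leading toward $w$ does not increase, and the values of the other actions do not change. Each of these actions that was selected therefore remains selected, so $\mu(v)$ does not decrease. It follows that
$$
\mathbb E\big[\mu(v)p(w)\,(Y(G(v))-Y(G(w)))^2\big]\ \ge\ \mathbb E\big[\mu(v)p(w)\,\mathbf 1\{\tilde V\le x_0\le V(w)\}\,(Y(G(v))-Y(\tilde G))^2\big],
$$
where, on the right, $(\tilde V,\tilde G)$ is independent of the tree.

Sum this inequality over all such pairs $(v,w)$, and add the terms of $S_k$ with $v_k'=s_{\mathsf G}$. Let $G^\circ=0$ if $v_k'=s_{\mathsf G}$, and $G^\circ=\tilde G$ otherwise. We obtain
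$$
S_k\ge\mathbb E\big[\mathbf 1\{\tilde V\le x_0\}\,\mathbf 1_{E^+\cup E^-}\,(Y(X_k)-Y(G^\circ))^2\big].
$$
If $\tilde G\le0$, then the square is at least $\kappa^2/4$ on $E^+$. If $\tilde G>0$, then it is at least $\kappa^2/4$ on $E^-$. Both events are independent of $(\tilde V,\tilde G)$, so (6) gives $S_k\ge u(1-q)\zeta\kappa^2/8$. This contradicts (5) when $m>48K_2/(u(1-q)\zeta\kappa^2)$. □

Lemma 2 assumes a bound in the norm $\|\cdot\|$ but returns only a bound on the mean. Lemma 1 lets us recover the norm and iterate.

**Lemma 3.** *There is $c=c(A,q)>0$ such that, if $|G|\le R$ on the leaves of a random tree of depth $t$, then its root satisfies $\min(\mathbb EG_+,\mathbb EG_-)\le2Re^{-ct}$.*

**Proof.** Let $\kappa=e^{-8K^2}/(8K)$, and choose $m\ge m_0(A,q,\kappa)$ with $q^{-m}\ge8K$. We claim that moving up $m$ levels divides $\|G_+\|\cdot\|G_-\|$ by at least 4.

Let $\alpha_\pm=\|G_\pm\|$ on the lower level. If one of these numbers is 0, then the same part of $G$ vanishes on the upper level, and the claim holds. Otherwise, let $F=G_\pm/\alpha_\pm$ on the upper level, for either sign. This variable is at most $M^m$ applied to the corresponding labels on the lower level. Lemma 1 therefore gives $\mathbb Ee^{\lambda F}\le e^{\lambda K}$ for $0\le\lambda\le8K$. Taking $\lambda=1/K$ shows that $\|F\|\le K$ for both signs.

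By Lemma 2, one sign also has $\mathbb EF\le\kappa$. For that sign, the Cauchy–Schwarz and Markov inequalities give
$$
\mathbb Ee^{4KF}\le e^{1/2}+\Big(\mathbb Ee^{8KF}\cdot\Pr\big[F>\tfrac1{8K}\big]\Big)^{1/2}\le e^{1/2}+\big(e^{8K^2}\,8K\kappa\big)^{1/2}=e^{1/2}+1<e.
$$
So $\|F\|\le1/(4K)$, which proves the claim.

We have $|G|\le R$ on every level. Applying the claim $\lfloor t/m\rfloor$ times gives $\|G_+\|\,\|G_-\|\le R^24^{-\lfloor t/m\rfloor}$ at the root. The lemma follows with $c=(\ln2)/m$. □

In the rest of the article, $c$ denotes this constant. In Theorem 4, one may think of $H$ as the true value of a leaf and of $H'$ as its heuristic estimate. The error may be biased, and it may depend on the true value in any way.

**Theorem 4.** *Let the leaves of a random tree of depth $t$ carry pairs $(H,H')$ such that $H-H'$ lies in a fixed closed interval of length $R$. Then there is a constant $\theta$ in that interval such that*
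$$
\mathbb E\big|V^H-V^{H'+\theta}\big|\le4Re^{-ct}.
$$
*Moreover,*
$$
\mathbb E\big|V^H-V^{H'}\big|\le\big|\mathbb E[V^H-V^{H'}]\big|+4Re^{-ct}. \tag{7}
$$

**Proof.** Let the interval be $[a,a+R]$, and let $\xi=H-H'-a\in[0,R]$. For $\lambda\in[0,1]$ and $y\ge0$, define
$$
\Phi(\lambda,y)=\mathbb E\big[V^{H'+a+\lambda\xi+y}-V^H\big].
$$
The difference inside the expectation is bounded. The function $\Phi$ is continuous and nondecreasing in both arguments, and $\Phi(\lambda,0)\le0\le\Phi(\lambda,R)$. Let $y(\lambda)$ be the least $y\ge0$ with $\Phi(\lambda,y)=0$. Then $y(1)=0$. For $\lambda\le\lambda'$,
$$
\Phi(\lambda,y)\le\Phi(\lambda',y)\le\Phi(\lambda,y+(\lambda'-\lambda)R),
$$
so $y(\cdot)$ is nonincreasing and $R$-Lipschitz.

Let $F(\lambda)$ be the value of the root for the leaf values $H'+a+\lambda\xi+y(\lambda)$. It is Lipschitz in $\lambda$, and it is the minimum of the values of finitely many policies. Wherever $F$ and $y$ are differentiable, $F'$ equals the derivative of the value of any minimizing policy. Hence $F'(\lambda)$ is the value of $G$ at the root when the leaves carry
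$$
V=H'+a+\lambda\xi+y(\lambda),\qquad G=\xi+y'(\lambda)\in[-R,R].
$$
By Fubini's theorem, for almost every $\lambda$ this identity holds almost surely.

Since $\mathbb E[F(\lambda)-F(1)]=0$ for all $\lambda$, we have $\mathbb EF'(\lambda)=0$ for almost every $\lambda$. The positive and negative parts of $F'(\lambda)$ then have equal means, and Lemma 3 gives $\mathbb E|F'(\lambda)|\le4Re^{-ct}$. Integrating over $\lambda$ proves the first statement with $\theta=a+y(0)$.

For (7), note that the sign of $V^{H'+\theta}-V^{H'}$ is fixed by the sign of $\theta$. Its mean is $\mathbb E[V^H-V^{H'}]$, because $\Phi(0,y(0))=0$. The triangle inequality completes the proof. □

The following example shows that the decay depends on the optimality of the selected actions.

**Example 1.** Let $A=10$ and $b=2$, with all slot probabilities equal to $1/2$, and let $G$ be a fair random sign on the leaves. Suppose that each inner node draws its own fair sign and, if possible, chooses an action whose two children both have $G$ equal to that sign. If each of the values $+1$ and $-1$ has probability at least $0.4$ on one level, then each has probability at least $(1-0.84^{10})/2>0.4$ on the level above. Under this policy, the error does not decay at any depth.

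## 4. Short-sighted planning with a margin

Algorithm 1 differs from SSiPP in two ways. It stores no values, and it replans while a margin of $t$ levels of the subproblem remains ahead of it. It still executes $j$ actions per subproblem, and $j$ may be as large as half of the depth.

```
Margin-SSiPP(SSP, margin t, number of actions j, constant θ)
1  s ← s0
2  while s is not a goal do
3      π ← an optimal policy of the (s, t+j)-short-sighted SSP with heuristic Hθ
4      execute π for j actions, or until a goal is reached
5      s ← the current state
```

**Algorithm 1:** Short-sighted planning with a margin.

To choose $\theta$, we use the *tree of the SSP*. This is the infinite $d$-ary tree whose nodes are named by independent uniform states of $\{1,\dots,n\}$ and carry the rules of those states. Its distribution depends on the rules alone. We write $\mathbb E_T$ for the expected value of a function at its root, and define
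$$
\varphi_t(\theta)=\mathbb E_T\big[B^{t+1}H_\theta-B^tH_\theta\big].
$$

**Definition 3** *(Calibrated constant).* Under Assumption 1, $\theta$ is *calibrated* if $0\le\theta\le D$ and $|\varphi_t(\theta)|\le De^{-ct}$. Under Assumption 2, the calibrated constant is $\theta=\varphi_t(0)/(\beta^t(1-\beta))$.

Under Assumption 1, we have $BH_0\ge H_0$ and $BH_D\le H_D$, so $\varphi_t(0)\ge0\ge\varphi_t(D)$. The function $\varphi_t$ is 1-Lipschitz, so a calibrated constant exists. Bisection finds one in $O(t)$ rounds if each round estimates $\varphi_t$ to within $De^{-ct}/4$. By Hoeffding's inequality, $e^{O(t)}\log(2/\epsilon)$ simulated nodes suffice, with failure probability at most $\epsilon$. The simulation draws fresh trees and does not inspect the actual wiring.

Under Assumption 2, the calibrated constant is needed only in the analysis.

**Lemma 5.** *Suppose that Assumption 1 or 2 holds. Let $\theta$ be calibrated and let $W=B^tH_\theta$. Then $W\ge0$ and $|BW-W|\le D$, both in the SSP and in its tree, and*
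$$
\mathbb E_T|BW-W|\le5De^{-ct}.
$$

**Proof.** Under Assumption 1, $W$ and $BW$ take values in $[0,D]$, and $BH_\theta-H_\theta$ takes values in $[-\theta,D-\theta]$.

Under Assumption 2, we have $B^iH_\theta=B^iH_0+\beta^i\theta$ on nongoal states. Hence
$$
BW-W=(B^{t+1}H_0-B^tH_0)-\varphi_t(0).
$$
Both terms lie in $[0,D]$. It follows that $\theta\ge0$, that $|BW-W|\le D$, and that $\varphi_t(\theta)=0$. Also, $BH_\theta-H_\theta$ equals the least action cost minus $(1-\beta)\theta$, which lies in an interval of length $D$.

In both cases, cut the tree at depth $t$ and apply (7) with $H=BH_\theta$, $H'=H_\theta$ and $R=D$. □

A trajectory may be much longer than the cycles of the SSP, so it is not enough to compare the neighborhood of $s_0$ with a tree. We need to control the error that any policy can accumulate.

Call a state *$i$-regular* if all walks of at most $i$ slots from it end in distinct states. Here we count all slots, including unused ones. For $1\le j\le t$, set $\Delta=0$ on goals, and elsewhere
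$$
\Delta(s)=\begin{cases}|B^jW-W|(s)&\text{if $s$ is $(t+j)$-regular,}\\ 2tD&\text{otherwise.}\end{cases}
$$
By (1) and Lemma 5, $|B^jW-W|\le tD$. Therefore $|B^jW-W|\le\Delta\le2tD$ on all states.

**Lemma 6.** *Under the conditions of Lemma 5, let $k=\lfloor(\log_dn)/20\rfloor$ and $1\le j\le t\le k$. There are $c_1=c_1(A,b,q)>0$ and a number $\eta=O(De^{-c_1t})$ such that, with probability $1-O(e^{-c_1t})$, the state $s_0$ is $4k$-regular and the following hold:*

*(i) $\sum_{i=1}^{2t}(M^i\Delta)(s_0)\le\eta$;*

*(ii) $(M^{\lceil i/2\rceil}\Delta)(s)\le\eta$ whenever $2t<i\le2k$ and $s$ is reachable from $s_0$ with exactly $\lfloor i/2\rfloor$ actions;*

*(iii) $(M^{2k}\Delta)(s)\le\eta$ for every state $s$.*

**Proof.** See Appendix A. □

**Theorem 7.** *There is a constant $\Gamma=\Gamma(A,b,q)$ with the following property. Consider a randomly wired SSP that satisfies Assumption 1 or 2, and let $\epsilon\in(0,1]$,*
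$$
\Gamma\ln(2D/\epsilon)\le t\le\tfrac1{20}\log_dn,\qquad 1\le j\le t.
$$
*Under Assumption 1, run Algorithm 1 with a calibrated constant chosen independently of the wiring. Under Assumption 2, run it with the constant 0. Then, with probability at least $1-\epsilon$ over the wiring, its expected cost is at most $(1+\epsilon)V^*(s_0)$.*

**Proof.** Define $W$ and $\Delta$ using the calibrated constant $\theta$. For $\Gamma$ large enough, the event of Lemma 6 has probability at least $1-\epsilon$, and $\eta\le\epsilon/11$. Fix a wiring in this event.

*One subproblem.* Suppose that line 4 starts at $s$ and ends at $s'$. We claim that
$$
\mathbb E[\text{cost of line 4}+W(s')]\le W(s)+\Delta(s). \tag{8}
$$

If $s$ is $(t+j)$-regular, then its short-sighted SSP is a tree, apart from $s_{\mathsf G}$, and the left side equals $(B^jW)(s)$. This remains true under Assumption 2, although the algorithm uses the constant 0. Indeed, a constant added to the leaves changes all action values at a node by the same amount, so the optimal policies are unchanged.

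If $s$ is not $(t+j)$-regular, we use the fact that every executed action costs at most $D$. Under Assumption 1, this holds because giving up is available in the subproblem, and in addition $W(s')\le D$. Under Assumption 2,
$$
\mathbb EW(s')-W(s)\le tD+(\beta^j-1)\beta^t\theta\le tD.
$$
In either case, the left side of (8) is at most $W(s)+2tD$. This proves (8).

*Accumulated error.* Consider any policy, possibly history-dependent, with trajectory $s_0,s_1,\dots$ that stays at a goal once it reaches one. Let $a_i=\Pr[s_i\notin\mathsf G]$, and let $J_N$ be the expected cost of the first $N$ actions. Since costs are at least 1, $\sum_{i<N}a_i\le J_N$.

Lemma 6(ii) gives $\mathbb E\Delta(s_i)\le\eta a_{\lfloor i/2\rfloor}$ for $2t<i\le2k$, and Lemma 6(iii) gives $\mathbb E\Delta(s_i)\le\eta a_{i-2k}$ for $i>2k$. Together with Lemma 6(i),
$$
\sum_{1\le i<N}\mathbb E\Delta(s_i)\le\eta(1+3J_N). \tag{9}
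$$

*Comparison with the optimum.* Let $N$ be a multiple of $j$. For Algorithm 1, the left side of (8) equals $(B^jW)(s_0)$ in the first subproblem. Summing (8) over the later subproblems and using (9), we get
$$
J_N+\mathbb EW(s_N)\le(B^jW)(s_0)+\eta(1+3J_N).
$$
Since $W\ge0$, the total expected cost $J$ of the algorithm satisfies
$$
(1-3\eta)J\le(B^jW)(s_0)+\eta.
$$

For an optimal policy, the expected cost of $j$ actions from $s$, plus the expected final value of $W$, is at least $(B^jW)(s)\ge W(s)-\Delta(s)$. Moreover, $\mathbb EW(s_N)\to0$, because an optimal policy reaches a goal with probability 1. The same summation gives
$$
(1+3\eta)V^*(s_0)\ge(B^jW)(s_0)-\eta.
$$
As $V^*(s_0)\ge1$, we conclude that $J\le\frac{1+5\eta}{1-3\eta}V^*(s_0)\le(1+\epsilon)V^*(s_0)$. □

With the least allowed $t$, each subproblem has $O(d^{2t})=\mathrm{poly}(D/\epsilon)$ states. If this $t$ exceeds $(\log_dn)/20$, then $n<d^{20t}$, and the entire SSP has $\mathrm{poly}(D/\epsilon)$ states.

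Lemma 6 also bounds the number of sweeps that value iteration needs to produce a near-optimal complete policy.

**Corollary 8.** *Consider a randomly wired SSP that satisfies Assumption 1 or 2. Let $k=\lfloor(\log_dn)/20\rfloor\ge1$, let $\theta$ be calibrated for $t=k$ independently of the wiring, and let $U=B^{3k}H_\theta$. There are $c_2=c_2(A,b,q)>0$ and $\eta=O(Dn^{-c_2})$ such that, with probability $1-O(n^{-c_2})$, we have $|BU-U|\le\eta$ on all states. If $\eta<1$, every greedy policy of $U$ is then within a factor $(1+\eta)/(1-\eta)$ of optimal from every state. Under Assumption 2, starting from $H_0$ gives the same greedy policies, for every $\beta$.*

**Proof.** Apply Lemma 6 with $j=1$ and $t=k$. By (1), $|BU-U|\le M^{2k}\Delta\le\eta$. Summing the residuals along a trajectory, and using that costs are at least 1, gives $V^\pi\le U/(1-\eta)$ for a greedy policy $\pi$, and $V^*\ge U/(1+\eta)$. Under Assumption 2, $U-B^{3k}H_0$ is constant on the nongoal states. □

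## 5. Lower bounds

We show that the order of the depth in Theorem 7 cannot be improved (Section 5.1) and that the margin cannot be dropped (Section 5.2). In this section, *mean cost* is expected cost averaged over the wiring.

In both constructions, every action leads to $s_{\mathsf G}$ with probability at least $1-\beta$, so the cost incurred after many steps is uniformly small. A neighborhood of $s_0$ of fixed depth is a tree with probability tending to 1. Limits as $n\to\infty$ can therefore be computed on the tree of the SSP, with $s_0$ at the root.

### 5.1. Logarithmic depth is necessary

A planner is *$t$-sighted* if it learns the wiring only inside the $(s,t)$-short-sighted SSPs of the states $s$ that it visits. It may know all the rules and use unlimited time and memory.

**Example 2** *(Rare goals).* A fraction $4^{-r}$ of the states $1,\dots,n$ are goals. Every other state can give up at cost $D$ and has two further actions of cost 1. Each of these actions has two slots of probability $\beta/2$, where $\beta=1-1/D$.

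**Proposition 9.** *In Example 2, let $n$ be a sufficiently large multiple of $4^r$.*

*(i) If $D=3^r$ and $t\le r/5$, then, as $r\to\infty$, the optimal mean cost is $o(D)$, whereas every $t$-sighted planner has mean cost $(1-o(1))D$.*

*(ii) If $D=4$ and $r=4t+10$, then the mean cost of every $t$-sighted planner exceeds the optimal mean cost by at least $4^{-4t-8}$.*

**Proof.** The cost of every action is $D$ times its probability of leading to $s_{\mathsf G}$. Hence the mean cost of a planner is $D(1-g)$, where $g$ is its probability of ending at a goal other than $s_{\mathsf G}$.

A $t$-sighted planner executes at most $D$ actions in expectation, so it sees at most $(D+1)4^{t+1}$ slots in expectation. Each newly seen slot leads to a goal with probability $4^{-r}$. Thus $g\le(D+1)4^{t+1-r}$.

Now consider the following policy on the tree. In each block of $r$ actions, it heads for a goal exactly $r$ levels below the current node, if there is one, and otherwise takes the first unit-cost action. Such a goal exists with probability at least $1-1/e>1/2$. A block therefore ends at a goal other than $s_{\mathsf G}$ with probability at least $\sigma=(\beta/2)^r/2$, and at $s_{\mathsf G}$ with probability at most $r/D$. Successive blocks inspect independent parts of the tree. This policy thus has $g\ge\sigma$ and $g\ge\sigma/(\sigma+r/D)$.

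In case (i), the second lower bound tends to 1. The upper bound for $t$-sighted planners tends to 0, because $4^{4/5}>3$. In case (ii), the limiting difference in mean cost is at least
$$
4^{1-r}\Big[\tfrac12(3/2)^r-20\cdot4^t\Big]\ge 8\cdot4^{1-r}=2\cdot4^{-4t-8}.\qquad\square
$$

All expected costs in Example 2 are at most $D$. The guarantee of Theorem 7 would therefore bound the difference in mean cost by $2\epsilon D$. Hence both the dependence on $\log D$ and the dependence on $\log(1/\epsilon)$ are necessary.

### 5.2. The margin is necessary

**Example 3.** Every nongoal state has two actions, each with two slots of probability $\beta/2$. In half of the states both actions cost 1, and in the other half both cost 2. Assumption 2 holds with $D=2$.

**Proposition 10.** *In Example 3, let $\beta^t\ge1/2$. Run SSiPP once, with depth $t$ and a constant heuristic, following each policy until it reaches a goal or an artificial goal and breaking ties by action index. In the limit $n\to\infty$, its mean cost is at least $1+1/(32t)$ times the optimal mean cost.*

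**Proof.** On a tree, the values stored by SSiPP belong to nodes that never become artificial goals later, so they have no effect.

Consider the action taken at depth $it-1$, for $i\ge1$. The node and the chosen action depend only on the rules at depth at most $it-1$ and on the earlier outcomes. Let $Q_1$ and $Q_2$ be the optimal values of the two actions at this node. Given the information above, they are i.i.d. The chosen action therefore exceeds $\min(Q_1,Q_2)$ by $\mathbb E|Q_1-Q_2|/2$ on average.

The optimal value of a node is its cost plus an independent term. Given the cost of the first outcome of the first action, $Q_1-Q_2$ thus has mean $\pm\beta/4$. So the average excess is at least $\beta/8$.

The excess cost of a policy is the expected sum of the excesses of its actions, all of which are nonnegative. Depth $it-1$ is reached with probability $\beta^{it-1}$. The total excess is therefore at least
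$$
\frac18\sum_{i\ge1}\beta^{it}=\frac{\beta^t}{8(1-\beta^t)}\ge\frac1{16t(1-\beta)}.
$$
The optimal cost is at most $2/(1-\beta)$. □

On these problems, with $\beta$ close to 1, a first run of SSiPP needs subproblems with $2^{\Omega(1/\epsilon)}$ states to be $(1+\epsilon)$-optimal. By Theorem 7, replanning halfway to the frontier reduces this number to $\mathrm{poly}(1/\epsilon)$.

## 6. Conclusion

We determined the order of the depth that short-sighted planning needs in randomly wired SSPs with bounded branching and slot probabilities bounded away from 1. With a finite penalty $D$, this depth is logarithmic in $D/\epsilon$, and one calibrated number is a sufficient heuristic. With discounting and bounded costs, the depth is independent of the discount factor. The constants do not depend on the costs or on the fractions of goals and dead ends.

The results have two main limitations. First, random wiring excludes the long-range structure of most planning benchmarks, and we make no claim about those benchmarks. Second, the constants are large: our proof gives only $1/c\le\exp(O(K^3))$, so it does not recommend a numerical depth.

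Natural next questions are (i) whether $1/c$ is polynomial in $K$; (ii) whether value iteration keeps converging at a horizon-independent rate below the accuracy of Corollary 8; and (iii) whether the results extend to SSPs in which only some of the outcomes are randomly wired.

## Appendix A. Proof of Lemmas 1 and 6

**Proof of Lemma 1.** Let $Z_i$ be the value of $M^if$ at a node $i$ levels above the leaves, and let $L_i=q^i\ln\mathbb E\exp(q^{-i}Z_i)\ge0$. Then $L_0=\ell$, and Jensen's inequality gives
$$
\mathbb Ee^{\lambda Z_i}\le e^{\lambda L_i}\qquad\text{for }0\le\lambda\le q^{-i}. \tag{A.1}
$$

Let $\lambda=q^{-i-1}$, and condition on the rule of a node $i+1$ levels above the leaves. For an action $a$, let $X_a=\sum_wp(w)Z_i(w)$, summed over its children. The terms are independent, $\lambda p(w)\le q^{-i}$, and $\sum_wp(w)\le1$. Hence (A.1) gives $\mathbb Ee^{\lambda X_a}\le e^{\lambda L_i}$. Since $X_a\ge0$,
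$$
\mathbb Ee^{\lambda\max_aX_a}\le1+A(e^{\lambda L_i}-1)\le\min\big(e^{A\lambda L_i},\,Ae^{\lambda L_i}\big).
$$
Thus $L_{i+1}\le\min(AL_i,\ L_i+q^{i+1}\ln A)$.

Use the first bound for the first $h$ levels and the second bound afterwards. For every integer $h\ge0$, this gives
$$
L_m\le A^h\ell+q^{h+1}\frac{\ln A}{1-q}.
$$
The case $\ell=0$ is trivial. Otherwise, take $h=\lfloor\ln(1/\ell)/\ln(A/q)\rfloor$. Both $A^h\ell$ and $q^{h+1}$ are then at most $\ell^\gamma$, so $L_m\le K\ell^\gamma$. With (A.1), this proves the first statement.

If $0\le f\le1$ and $\mathbb Ef\le u$, then $\ell\le\min(1,2u)$. The inequalities (2) follow from Jensen's and Markov's inequalities. □

**Proof of Lemma 6.** Reveal the wiring around a fixed state $s$ in breadth-first order. Call a slot a *collision* if it leads to a state that has already been seen. Until the first collision, this process agrees with the tree of the SSP with $s$ at its root. Therefore, the probability that $s$ is $i$-regular and its depth-$i$ neighborhood has a given property is at most the probability of that property in the tree. Lemma 1 applies to a tree with a fixed root, since levels may have different distributions.

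On the tree, let $f=|B^jW-W|/(tD)$. By (1),
$$
f\le\frac1t\sum_{i<j}M^i\big(|BW-W|/D\big)\le1.
$$
Lemmas 1 and 5 give $\mathbb E_Tf\le u$, where $u=2K(5e^{-ct})^\gamma$. Let $\rho=2Ku^\gamma=O(e^{-\gamma^2ct})$. At any node of the tree, (2) gives
$$
\mathbb E[M^if]\le\rho\quad(i\ge1),\qquad \Pr\big[M^if>\rho+q^{t/2}\big]\le\exp(-q^{-i/2})\quad(i\ge t). \tag{A.2}
$$

*Collisions.* An exploration to depth $4k$ meets at most $2d^{4k}$ slots and at most $2d^{4k}$ states. Given the past, each slot is a collision with probability at most $2d^{4k}/n$. Since $n\ge d^{20k}$, the state $s_0$ fails to be $4k$-regular with probability at most $4d^{-12k}$. The probability that the exploration from some state has two or more collisions is at most $n\cdot8d^{16k}/n^2\le8d^{-4k}$. We exclude both events.

*Parts (i) and (ii).* Since $t+j\le2k$, every state within $2k$ slots of $s_0$ is $(t+j)$-regular, and $\Delta=tDf$ there. By (A.2) and Markov's inequality, the sum in (i) is at most $2t^2D\sqrt\rho$, except with probability $\sqrt\rho$.

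For (ii), let $h=\lceil i/2\rceil$. Each $h$ arises from at most two values of $i$, and each value concerns at most $d^h$ states. All the quantities in (ii) are therefore at most $tD(\rho+q^{t/2})$, except with probability
$$
\sum_{h\ge t}2d^h\exp(-q^{-h/2})=O(e^{-t}).
$$

*Part (iii).* We have $n<d^{40k}$. By (A.2) and a union bound, every $3k$-regular state $x$ satisfies
$$
(M^k\Delta)(x)\le tD(\rho+q^{t/2}),
$$
except with probability $d^{40k}\exp(-q^{-k/2})=O(e^{-t})$.

Now fix any state $s$. If its exploration to depth $4k$ has no collision, then all states within $k$ slots of $s$ are $3k$-regular. Otherwise, let $\Pi$ be the path in the breadth-first tree from $s$ to the state that owns the unique collision.

Consider a state outside $\Pi$ and within $k$ slots of $s$. No collision lies below it in the breadth-first tree, so it is $3k$-regular. For the same reason, a trajectory that leaves $\Pi$ cannot return to $\Pi$ during its first $k$ actions. Each state of $\Pi$ has at most one slot that leads into $\Pi$, and that slot has probability at most $q$. Under any policy, the state after $k$ actions therefore lies in $\Pi$ with probability at most $q^k$. Since $\Delta\le2tD$,
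$$
(M^{2k}\Delta)(s)\le tD(\rho+q^{t/2})+2tDq^k.
$$

For a sufficiently small $c_1>0$, the three bounds are $O(De^{-c_1t})$, and the total probability of the excluded events is $O(e^{-c_1t})$. □
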